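\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}

\begin{document}

\title{Regime-Switching Discount Rates: A Short Proof of Subgame Perfection against Regular Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent {\bf Abstract.}
This paper gives a short proof of the verification theorem of Pirvu and Zhang for investment and consumption with a discount rate driven by a Markov chain. We assume a smooth concave value function whose feedback strategy is admissible and has Markov continuation utilities. The proof uses no system of PDEs and no It\^o formula for Markov-modulated processes. It yields the equilibrium inequality for all regular deviations, a class which contains the locally bounded feedbacks and the deviations with uniformly square integrable portfolios. It yields the inequality for all admissible deviations when the continuation utilities are concave, as they are for CRRA value functions. Some such condition is unavoidable: we construct a model which meets the hypotheses of the original theorem and has a profitable admissible deviation.

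\section{Introduction}

The continuous time theory of investment and consumption goes back to Merton \cite{Mer69}, \cite{Mer71}. When the discount rate is not constant, the investor will later want to abandon the plan which is optimal today. Ekeland and Lazrak \cite{EkeLaz} replaced optimal plans by subgame perfect ones, and \cite{EkePir}, \cite{EMP} carried this notion over to the Merton problem.

Pirvu and Zhang \cite{PZ} let a Markov chain drive both the market and the discount rate. Their main result (Theorem 3.4; we always refer to the arXiv version) says that the feedback strategy attached to a value function is subgame perfect. They first derive four coupled PDEs. They then expand the gain from a deviation by It\^o's formula for Markov-modulated diffusions, and estimate the terms created by the change of discount rate.

The shortest earlier route to such results that we know is that of Bj\"ork, Khapko and Murgoci \cite{BKM} and He and Jiang \cite{HJ}. One freezes today's preferences and applies the generator to the resulting continuation utilities. In the form given in \cite[Theorem 1]{HZ}, this requires these utilities to be smooth with polynomially growing derivatives, and the deviations to be locally Lipschitz feedbacks. Mei and Yong \cite{MY} treat switching systems through an equilibrium HJB system. L\"u, Ma and Wang \cite{LMW} allow continuation costs which are only continuous, for compact control sets and bounded data.

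We also freeze today's discount rate, but we never differentiate a continuation utility in another regime, and we write no equation for it. Consider a deviation of length $\epsilon$. If the chain does not move during that time, Merton's argument for a single regime applies. The chain moves with probability $O(\epsilon)$, so on that event a continuity estimate is enough. The estimate comes from one observation: two wealth processes which follow the same feedback can be kept in order.

The ingredients have precedents. Joining two paths when they meet is the classical coupling, see \cite{Lin}. A differential counterpart of our estimate is the bound on the utility weighted discount rate in \cite{Mbo}. Huang and Zhou \cite{HuZ} expand payoffs to first order for controlled Markov chains.

The contributions of this paper are the proof just described and a correction of the statement. The definition in \cite{PZ} allows every admissible deviation, and in that generality the theorem is false. Continuation utilities need not be concave (for hyperbolic discounting this is known, see \cite{HL}), and the investor may then profit from an almost instantaneous bet placed just after a switch. Under Assumption \ref{A} below we prove the theorem for all regular deviations, which excludes such bets, and for all admissible deviations if the continuation utilities are concave. For two regimes and a Lipschitz feedback, this gives the unrestricted statement in every model where it is true.

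Section 2 sets up the model and Section 3 proves the theorem. Section 4 treats CRRA utilities, including those which are infinite at zero. The counterexample is in the appendix; the proof of the theorem does not depend on it.

\section{The Model}

\subsection{The Financial Market}

Let $W$ be a Brownian motion and $J$ an independent Markov chain with finite state space $\mathcal S$ and generator $[\lambda_{ij}]$. They generate the completed filtration $\{\mathcal F_s\}$. In regime $j$ the interest rate, stock return and volatility are positive continuous functions $r(s,j)$, $\alpha(s,j)$, $\sigma(s,j)$ of $s\in[0,T]$, and $\mu\triangleq\alpha-r$. We usually omit the arguments $(s,J(s))$.

We write $\E[\,\cdot\,|J]$ for conditioning on the whole path of the chain, and $\E[Z;B]\triangleq\E[Z1_B]$. By independence, $W$ is still a Brownian motion in the filtration $\mathcal F_s\vee\sigma(J)$, so stochastic calculus may be done with the path of $J$ held fixed. The letter $C$ denotes constants which do not depend on $\epsilon$.

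\subsection{The risk preferences}

As in \cite{PZ}, the utility $U:[0,\infty)\to\R$ is strictly increasing and strictly concave, and is differentiable on $(0,\infty)$ with $U'(0+)=\infty$ and $U'(\infty)=0$. The inverse of $U'$ is denoted by $I$. Adding a constant to $U$ affects none of the comparisons below, so we take $U\geq0$.

\subsection{Investment-consumption strategies and wealth processes}

Start at time $t$ with wealth $x>0$ in regime $i$. A strategy $u=(\pi,c)$ consists of the amount held in the stock and the consumption rate. Its wealth solves
\begin{equation}\label{wealth}
dX=(rX+\mu\pi-c)\,ds+\sigma\pi\,dW,\qquad X(t)=x.
\end{equation}
The strategy is admissible if it is progressively measurable, $X>0$, $c>0$, and
\[
\E\Big[\int_t^T\big(|\mu\pi-c|+\sigma^2\pi^2\big)ds+\sup_{s}|U(c(s))|+|U(X(T))|\Big]<\infty .
\]
Then $\sup_sX(s)$ is integrable, by the inequalities of Doob and Gronwall. Put
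\[
M_\epsilon\triangleq\int_t^{t+\epsilon}\sigma\pi\,dW,\qquad\text{so that}\quad \E[M_\epsilon|J]=0 .
\]
If $u$ is a locally bounded function of $(s,X(s),J(s))$, then for $0<\delta<x$
\begin{equation}\label{local}
\P\Big(\sup_{t\le s\le t+\epsilon}|X(s)-x|>\delta\ \text{ or }\ |M_\epsilon|>\delta\ \Big|\ J\Big)\le C_\delta\,\epsilon .
\end{equation}
Indeed, the coefficients of \eqref{wealth} are bounded until $|X-x|$ reaches $\delta$, and Doob's inequality applies to the stopped stochastic integral.

\subsection{The Risk Criterion}

Each regime $i$ has a discount rate $\rho_i>0$. An investor who is in regime $i$ at time $t$ applies this rate to the whole future, and values $u$ at
\[
\Theta(t,x,i,u)\triangleq\E\Big[\int_t^Te^{-\rho_i(s-t)}U(c(s))\,ds+e^{-\rho_i(T-t)}U(X(T))\Big].
\]

\section{The Main Result}

\subsection{The subgame perfect trading strategies}

Let $F=(F_1,F_2)$ be a function of time, wealth and regime. A strategy \emph{follows} $F$ on an interval if $u(s)=F(s,X(s),J(s))$ there. We write $\bar u=(\bar\pi,\bar c)$ for a strategy which follows $F$ on $[t,T]$, and $\bar X$ for its wealth.

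\begin{definition}
A deviation at $(t,x,i)$, $t<T$, is a strategy $u$ such that, for all small $\epsilon>0$, using $u$ on $[t,t+\epsilon]$ and following $F$ afterwards gives an admissible strategy $u_\epsilon$. The feedback $F$ is subgame perfect against a class of deviations if each of them satisfies
\begin{equation}\label{opt}
\liminf_{\epsilon\downarrow0}\frac{\Theta(t,x,i,\bar u)-\Theta(t,x,i,u_\epsilon)}{\epsilon}\geq0 .
\end{equation}
\end{definition}

Thus $u$ does not depend on $\epsilon$, and after $t+\epsilon$ the feedback is applied to the perturbed wealth. Both conventions are those of the proof in \cite{PZ}.

Let $A_\epsilon$ be the event that $J$ jumps during $[t,t+\epsilon]$, and $N_\epsilon$ its complement. With $q\triangleq-\lambda_{ii}$ we have $\P(N_\epsilon)=e^{-q\epsilon}$ and $\P(A_\epsilon)\le q\epsilon$. For every deviation $M_\epsilon\to0$ in probability. Regularity asks that this remain true given a switch.

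\begin{definition}
A deviation is regular if $\P(\{|M_\epsilon|>\delta\}\cap A_\epsilon)=o(\epsilon)$ for every $\delta>0$.
\end{definition}

This puts no condition on consumption. Locally bounded feedbacks are regular by \eqref{local}. So is any deviation for which $\pi^2(s)$ is uniformly integrable for $s$ near $t$, because the probability in question is at most $C\delta^{-2}\int_t^{t+\epsilon}\E[\pi^2(s);A_\epsilon]\,ds$.

\subsection{The value function}

Let $v(\cdot,\cdot,j)$, $j\in\mathcal S$, be $C^{1,2}$ on $[0,T]\times(0,\infty)$ with $v_x>0>v_{xx}$, and set
\begin{equation}\label{F}
F_1\triangleq-\frac{\mu v_x}{\sigma^2v_{xx}},\qquad F_2\triangleq I(v_x).
\end{equation}
Following \cite{EkePir} and \cite{PZ}, we call $v$ a \emph{value function} if $v(t,x,i)=\Theta(t,x,i,\bar u)$ for all $(t,x,i)$, where $\bar u$ follows this $F$.

\begin{assumption}\label{A}
\emph{(a)} From every initial state there is an admissible strategy which follows $F$.

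\noindent\emph{(b)} There are functions $w_i$, $i\in\mathcal S$, such that every admissible strategy which follows $F$ after time $s$ satisfies
\[
\E\Big[\int_s^Te^{-\rho_i(z-s)}U(c(z))\,dz+e^{-\rho_i(T-s)}U(X(T))\,\Big|\,\mathcal F_s\Big]=w_i(s,X(s),J(s)).
\]
\end{assumption}

Assumption 3.2 of \cite{PZ} consists of (a) and the solvability of two backward PDE systems, whose solutions are then identified with expected utilities by the Feynman--Kac formula. Of the PDE hypothesis we keep only (b), which is a consequence of that identification. It is also just the Markov property when the equation for $\bar X$ has a pathwise unique solution. We assume no smoothness or growth of the continuation utilities $w_i$. Note that
\[
w_j(s,y,j)=v(s,y,j).
\]

\begin{lemma}\label{order}
Let $v$ be a value function satisfying Assumption \ref{A}. Then $w_i$ is nondecreasing in wealth, and for each $x>0$ there is a constant $L$ such that
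\[
|w_i(s,y,j)-w_i(s,x,j)|\le L|y-x|\qquad\text{for all }s,y,j.
\]
\end{lemma}

\begin{proof}
Follow $F$ from $(s,y,j)$ and from $(s,y',j)$, where $y<y'$. If the two wealth paths meet, let the upper one continue along the lower one; it still follows $F$ and is still admissible. Since $F_2=I(v_x)$ increases with wealth, all differences of utility between the two paths are nonnegative. With $K\triangleq\exp(T\max_k\rho_k)$ we have $e^{-\rho_iz}\le Ke^{-\rho_jz}$ on $[0,T]$, and therefore
\[
0\le w_i(s,y',j)-w_i(s,y,j)\le K\,[v(s,y',j)-v(s,y,j)].
\]
As $v(s,\cdot,j)$ is concave and nonnegative, its chords with one end at $x$ have slope at most $v(s,x,j)/x$. Take $L=K\max_{s,j}v(s,x,j)/x$.
\end{proof}

\begin{theorem}\label{main}
Let $v$ be a value function satisfying Assumption \ref{A}, and let $F$ be given by \eqref{F}. Then \eqref{opt} holds at every $(t,x,i)$ with $t<T$
\begin{itemize}
\item[(i)] for every regular deviation;
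\item[(ii)] for every deviation, if $w_i(s,\cdot,j)$ is concave for all $s$ and $j$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $u$ be a deviation with wealth $X$. Write $A=A_\epsilon$, $N=N_\epsilon$, $D(s)=e^{-\rho_i(s-t)}$, $\psi(y)=w_i(t+\epsilon,y,J(t+\epsilon))$, and
\[
Y\triangleq\int_t^{t+\epsilon}D\,U(c)\,ds+D(t+\epsilon)\,\psi(X(t+\epsilon)).
\]
Define $\bar Y$ in the same way from $\bar u$. By Assumption \ref{A}, $\E Y=\Theta(t,x,i,u_\epsilon)$ and $\E\bar Y=v(t,x,i)$. We show that each of $N$ and $A$ contributes at most $o(\epsilon)$ to $\E[Y-\bar Y]$. The suprema of $X$ and $U(c)$ over a fixed short interval $[t,t+\epsilon_0]$ are integrable; call them $X^*$ and $U^*$.

\medskip\noindent\emph{Step 1: no switch.} On $N$ the coefficients are those of regime $i$, and $\psi=\phi(t+\epsilon,\cdot)$ with $\phi\triangleq v(\cdot,\cdot,i)$. With these coefficients put
\[
\mathcal L^{\pi,c}\phi\triangleq\phi_s+(ry+\mu\pi-c)\phi_y+\tfrac12\sigma^2\pi^2\phi_{yy}-\rho_i\phi,
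\qquad H\triangleq\max_{\pi,c}\{\mathcal L^{\pi,c}\phi+U(c)\}.
\]
By \eqref{F} the maximum is attained at $F$, and $H$ is continuous.

Take a smooth $\chi:(0,\infty)\to[0,1]$ with compact support, equal to $1$ near $x$. The function $G\triangleq\mathcal L^F(\chi\phi)+\chi U(F_2)$ is bounded and continuous, and $G(t,x)=H(t,x)$. Since $\phi,U\ge0$, It\^o's formula for $D\chi\phi$ and bounded convergence give
\begin{equation}\label{lower}
\begin{split}
\E[\bar Y;N]&\ge\P(N)\phi(t,x)+\E\Big[\int_t^{t+\epsilon}D\,G(s,\bar X)\,ds;N\Big]\\
&=\P(N)\phi(t,x)+\epsilon H(t,x)+o(\epsilon).
\end{split}
\end{equation}
The left side is at most $\E\bar Y=\phi(t,x)$, so $H(t,x)\le q\phi(t,x)$. The point $(t,x)$ was arbitrary and $\phi$ is concave in wealth, hence $H(s,y)\le C(1+y)$ everywhere.

For the deviation, It\^o's formula gives on $N$, for $t\le s\le t+\epsilon$,
\[
0\le\int_t^sD\,U(c)\,dz+D(s)\phi(s,X(s))\le\phi(t,x)+\int_t^sD\,H(z,X)\,dz+m(s),
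\]
where $m=1_N\int_t^\cdot D\phi_y\sigma\pi\,dW$ is a local martingale for $\mathcal F_s\vee\sigma(J)$. This shows that $m\ge-C(1+X^*)$, so $\E\,m(t+\epsilon)\le0$. Moreover $\epsilon^{-1}1_N\int_t^{t+\epsilon}D\,H(z,X)\,dz$ is at most $C(1+X^*)$ and tends to $H(t,x)$ almost surely. By Fatou's lemma,
\begin{equation}\label{upper}
\E[Y;N]\le\P(N)\phi(t,x)+\epsilon H(t,x)+o(\epsilon).
\end{equation}
Together with \eqref{lower} this gives $\E[Y-\bar Y;N]\le o(\epsilon)$.

\medskip\noindent\emph{Step 2: a switch.} By Lemma \ref{order},
\begin{equation}\label{switch}
Y-\bar Y\le\epsilon U^*+L\,(x-\bar X(t+\epsilon))^++D(t+\epsilon)\,[\psi(X(t+\epsilon))-\psi(x)].
\end{equation}
On $A$ the first two terms have expectation $o(\epsilon)$: the first since $\P(A)\to0$, and the second since \eqref{local} bounds its expectation by $L(\delta+xC_\delta\epsilon)q\epsilon$ for every small $\delta$. For the last term, \eqref{wealth} gives
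\[
-x<X(t+\epsilon)-x\le M_\epsilon+R,\qquad R\triangleq\int_t^{t+\epsilon}(rX+|\mu\pi|)\,ds,
\]
and by the Cauchy--Schwarz inequality
\[
\E[R;A]\le C\epsilon\,\E[X^*;A]+C\Big(\epsilon\,\P(A)\,\E\int_t^{t+\epsilon}\pi^2ds\Big)^{1/2}=o(\epsilon).
\]
In case (i), Lemma \ref{order} yields
\[
\psi(X(t+\epsilon))-\psi(x)\le L(M_\epsilon+R)^+\le LM_\epsilon+LR+L\min(x,|M_\epsilon|),
\]
and $\E[\min(x,|M_\epsilon|);A]=o(\epsilon)$ by regularity. In case (ii), $\psi$ has a supergradient $k\in[0,L]$ at $x$ which depends only on $J$, and
\[
\psi(X(t+\epsilon))-\psi(x)\le kM_\epsilon+LR.
\]
Since $\E[M_\epsilon|J]=0$, in both cases $\E[Y-\bar Y;A]\le o(\epsilon)$.
\end{proof}

The next result shows that regularity and concavity cannot both be dropped. It is proved in the appendix.

\begin{proposition}\label{sharp}
\emph{(a)} In the setting of Theorem \ref{main}, let $\mathcal S=\{i,j\}$ with $\lambda_{ij}>0$, and let $F$ be Lipschitz in wealth, uniformly in time. If $w_i(t,\cdot,j)$ is not concave, then for some $x$ there is a deviation at $(t,x,i)$ which violates \eqref{opt}.

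\noindent\emph{(b)} This happens in a model which satisfies both Assumption \ref{A} and the hypotheses of \cite[Theorem 3.4]{PZ}.
\end{proposition}

\begin{remark}
In an absorbing regime every deviation is regular. Hence, for two regimes and a Lipschitz feedback, Theorem \ref{main} gives subgame perfection against all deviations whenever it holds. In \cite{PZ} a restriction enters tacitly when the terms created by the change of discount rate are shown to be $o(\epsilon)$. That step needs the effect of the deviation to vanish given a switch.
\end{remark}

\section{CRRA Preferences}

Let $U(x)=x^\gamma/\gamma$ with $\gamma<1$, read as $\log x$ when $\gamma=0$. For $\gamma\le0$ this utility is not finite at zero, so it falls outside the standing hypotheses of \cite{PZ} and of Section 2. The two steps adapt to it as follows.

\begin{theorem}
Suppose that $v(t,x,i)=g(t,i)U(x)+l(t,i)$ is a value function. Then
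\[
F_1=\frac{\mu x}{\sigma^2(1-\gamma)},\qquad F_2=g^{\frac1{\gamma-1}}x
\]
is subgame perfect against all deviations.
\end{theorem}

\begin{proof}
The equation for $\bar X$ is linear with bounded coefficients. Thus Assumption \ref{A} holds, and the moments of $\sup\bar X$ and $\sup(1/\bar X)$ given $J$ are bounded by constants. By scaling, $w_i(s,y,j)=\tilde g(s,j)U(y)+\tilde l(s,j)$ with $\tilde g$ positive and bounded, so $w_i$ is concave. For $\gamma>0$ we apply Theorem \ref{main}(ii).

Let $\gamma\le0$. The moment bounds give \eqref{lower} with $\chi=1$, and $\E[|\psi(\bar X(t+\epsilon))-\psi(x)|\,|J]\le C\sqrt\epsilon$. The latter replaces the estimate of the second term in \eqref{switch}. With $U^*=\sup|U(c)|+\sup|U(\bar c)|$ and the bounded slope $k=\tilde gU'(x)$, the rest of Step 2 is unchanged.

It remains to prove \eqref{upper}. Here $H=\beta(s)\phi+\kappa(s)$ with $\beta,\kappa$ continuous. We use the familiar device of a small extra endowment (cf.\ \cite{DN}). Started from $x+\delta$, the deviation has wealth $X^\delta=X+\delta\exp(\int_t^sr\,dz)\ge\delta$. Put $\tilde D(s)=D(s)\exp(\int_s^{t+\epsilon}\beta\,dz)$. On $N$,
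\[
\tilde D(s)\phi(s,X^\delta(s))+\int_t^s\tilde D\,(U(c)-\kappa)\,dz
\]
is a local supermartingale with an integrable lower bound, hence a supermartingale. Use $\phi(s,X)\le\phi(s,X^\delta)$ and $\tilde D-D=O(\epsilon)$, and let $\delta\downarrow0$. This gives
\[
\E[Y;N]\le\P(N)\big[(1+\epsilon\beta(t))\phi(t,x)+\epsilon\kappa(t)\big]+o(\epsilon),
\]
which is \eqref{upper}.
\end{proof}

\section{Appendix}

\subsection{A. Proof of Proposition \ref{sharp}(a)}

Write $w=w_i$. Since $w(T,\cdot,j)=U$, we have $t<T$. By Lemma \ref{order}, $w(t,\cdot,j)$ is continuous, so there are $x>d>0$ with
\[
\eta\triangleq\tfrac12w(t,x-d,j)+\tfrac12w(t,x+d,j)-w(t,x,j)>0 .
\]
Also $w(t+\epsilon,y,j)\to w(t,y,j)$ for each $y$. To see this, follow $F$ from $(t,y,j)$, condition at time $t+\epsilon$, and use Lemma \ref{order} and $0\le w\le Kv$ to replace $(\bar X(t+\epsilon),J(t+\epsilon))$ by $(y,j)$ with an error $o(1)$.

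The deviation follows $F$ until the first switch $\tau$. If $\tau<T$, from then on it consumes the interest, $c=rX$. It holds $n\triangleq1/(\tau-t)$ in the stock until
\[
\zeta\triangleq T\wedge\inf\{s\ge\tau:|X(s)-x|\ge d\},
\]
and no stock afterwards. On $(\tau,\zeta)$ the drift of $(X-x)^2$ is at least $n^2\sigma^2-2dn|\mu|\ge\frac12n^2\sigma^2-C$. Therefore
\begin{equation}\label{bet}
\E[n^2(\zeta-\tau)\,|J]\le C\qquad\text{on }\{\tau<T\}.
\end{equation}
Thus $\E\int_t^T\pi^2ds<\infty$. Moreover $0<X\le\max(\sup\bar X,x+d)$. As $F$ is Lipschitz, each $u_\epsilon$ is admissible.

Condition on $A_\epsilon$ and let $\epsilon\downarrow0$. Then $n\ge1/\epsilon$, so $\zeta-\tau$ has mean $O(\epsilon^2)$ by \eqref{bet}, while $(\tau-t)/\epsilon$ is asymptotically uniform on $[0,1]$. By \eqref{local}, $X(\tau)=\bar X(\tau)\to x$ in probability. Hence, with probability tending to one, $\zeta<t+\epsilon$, $|X(\zeta)-x|=d$ and $J(t+\epsilon)=j$. The increment $X(\zeta)-X(\tau)$ is bounded by $2d$, and its mean is $O(\epsilon)$ by \eqref{bet}. So $X(t+\epsilon)$ takes each of the values $x\pm d$ with probability tending to $\frac12$, and
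\[
\liminf_{\epsilon\downarrow0}\E[Y|A_\epsilon]\ge w(t,x,j)+\eta .
\]
The estimates of Step 2, applied to the regular deviation $\bar u$, give $\limsup\E[\bar Y|A_\epsilon]\le w(t,x,j)$. Since $Y=\bar Y$ on $N_\epsilon$, we get $\liminf\epsilon^{-1}\E[Y-\bar Y]\ge\lambda_{ij}\eta>0$. \hfill$\square$

\subsection{B. Proof of Proposition \ref{sharp}(b)}

Take $\mathcal S=\{0,1\}$, $T=1$, $\sigma=1$, $\rho_0=1$, $\rho_1=2$, $\lambda_{01}=\lambda>0$ and $\lambda_{10}=0$. In regime $1$ let $r=4$ and $\mu=0$. The coefficients of regime $0$ will be chosen so that both regimes have the same value function.

As in \cite{KLS}, we use marginal utility $p>0$ as the variable. Let $b>2$, and let all sums run over $k\in\{2,b\}$. Define the utility by
\[
I(p)=\sum p^{-k},\qquad U(I(p))=\sum\tfrac k{k-1}\,p^{1-k},\qquad U(0)=0 .
\]
Put $\Phi_\nu(t)=\int_0^{1-t}e^{\nu z}dz+e^{\nu(1-t)}$, $a_k=\Phi_{2k-4}$ and $Q_k=\Phi_{2k-3}/\Phi_{2k-4}$. Define smooth functions $p$, $v$, $w$ of $(t,x)$ by
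\[
x=\sum a_kp^{-k},\qquad v=\sum\tfrac k{k-1}\,a_kp^{1-k},\qquad w=\sum\tfrac k{k-1}\,Q_ka_kp^{1-k}.
\]
Then $v_x=p$ and $-v_x/v_{xx}=\sum ka_kp^{-k}>0$. So \eqref{F} reads $F_1=\mu\sum ka_kp^{-k}$, $F_2=I(p)$. This feedback is Lipschitz in $x$ with $|F|\le Cx$, and Assumption \ref{A} holds.

\medskip\noindent\emph{Regime 1.} Since $a_k'=-(2k-4)a_k-1$, the solution of $\bar X'=4\bar X-I(p)$ is the path on which $p(s)=p(t)e^{-2(s-t)}$. Integration along this path shows that its payoff is $v$ at rate $\rho_1$ and $w$ at rate $\rho_0$. Thus $w=w_0(\cdot,\cdot,1)$, and
\[
v_t+(4x-I(p))p+U(I(p))-2v=0 .
\]

\medskip\noindent\emph{Regime 0.} Write $r_0(t)$, $\mu_0(t)$ for its coefficients. The functions $v$, $w$ and $F_1v_x$ are $O(1+x)$. By Dynkin's formula, $v$ is therefore the payoff from regime $0$ provided that
\[
v_t+(r_0x-I(p))p-\frac{\mu_0^2p^2}{2v_{xx}}+U(I(p))-v+\lambda(w-v)=0 .
\]
Subtracting the equation of regime $1$ and comparing powers of $p$, we need
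\[
r_0+\tfrac k2\,\mu_0^2=4-\tfrac k{k-1}\big(1+\lambda(Q_k-1)\big),\qquad k\in\{2,b\}.
\]
This is a nonsingular linear system for $(r_0,\mu_0^2)$. At $\lambda=0$ its solution is $\mu_0^2=2/(b-1)$, $r_0=2-2/(b-1)$, and both numbers are positive. So for each $b$ and all small $\lambda>0$ it defines smooth positive functions $r_0,\mu_0$ on $[0,1]$. With these, $v$ is a value function.

The PDE hypothesis of \cite{PZ} holds as well. In the variable $\log x$, the coefficients $F_1/x$ and $F_2/x$ are bounded with bounded derivatives of all orders, while $U$, $U(F_2)$ and their derivatives are $O(1+x)$. Differentiation under the expectation shows that $\E\,U(\bar c(s))$ and $\E\,U(\bar X(T))$ are $C^{1,2}$ in $(t,x)$. They solve the backward equations and grow at most linearly in $x$.

\medskip\noindent\emph{Failure of concavity.} We have
\[
w_x=p\ \frac{\sum Q_k\,ka_kp^{-k}}{\sum ka_kp^{-k}} .
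\]
At $t=0$, $Q_2=e-\frac12$, and $Q_b\to e$ as $b\to\infty$. Choose $p_1<p_2$ at which the ratio of the weights $ba_bp^{-b}$ and $2a_2p^{-2}$ equals $3$ and $\frac13$ respectively. The corresponding wealths satisfy $x_1>x_2$, and $p_2/p_1=9^{1/(b-2)}\to1$. Hence
\[
\lim_{b\to\infty}\frac{w_x(0,x_1)}{w_x(0,x_2)}=\frac{e-1/8}{e-3/8}>1 .
\]
So $w(0,\cdot)$ is not concave for large $b$. Fix such a $b$, and then a small $\lambda>0$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{BKM} T. Bj\"ork, M. Khapko and A. Murgoci (2017), On time-inconsistent stochastic control in continuous time, \emph{Finance and Stochastics} 21, 331--360.

\bibitem{DN} M. H. A. Davis and A. R. Norman (1990), Portfolio selection with transaction costs, \emph{Mathematics of Operations Research} 15, 676--713.

\bibitem{EkeLaz} I. Ekeland and A. Lazrak (2006), Being serious about non-commitment: subgame perfect equilibrium in continuous time, preprint.

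\bibitem{EMP} I. Ekeland, O. Mbodji and T. A. Pirvu (2012), Time-consistent portfolio management, \emph{SIAM Journal on Financial Mathematics} 3, 1--32.

\bibitem{EkePir} I. Ekeland and T. A. Pirvu (2008), Investment and consumption without commitment, \emph{Mathematics and Financial Economics} 2, 57--86.

\bibitem{HL} C. Harris and D. Laibson (2001), Dynamic choices of hyperbolic consumers, \emph{Econometrica} 69, 935--957.

\bibitem{HJ} X. D. He and Z. L. Jiang (2021), On the equilibrium strategies for time-inconsistent problems in continuous time, \emph{SIAM Journal on Control and Optimization} 59, 3860--3886.

\bibitem{HZ} X. D. He and X. Y. Zhou (2021), Who are I: time inconsistency and intrapersonal conflict and reconciliation, arXiv:2105.01829.

\bibitem{HuZ} Y.-J. Huang and Z. Zhou (2018), Strong and weak equilibria for time-inconsistent stochastic control in continuous time, arXiv:1809.09243.

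\bibitem{KLS} I. Karatzas, J. P. Lehoczky and S. E. Shreve (1987), Optimal portfolio and consumption decisions for a ``small investor'' on a finite horizon, \emph{SIAM Journal on Control and Optimization} 25, 1557--1586.

\bibitem{Lin} T. Lindvall (1992), \emph{Lectures on the Coupling Method}, Wiley.

\bibitem{LMW} Q. L\"u, B. Ma and H. Wang (2026), Well-posedness of degenerate equilibrium Hamilton--Jacobi--Bellman equations, arXiv:2612.35173.

\bibitem{Mbo} O. Mbodji (2026), Time consistent portfolio strategies for a general utility function, arXiv:2602.18157.

\bibitem{MY} H. Mei and J. Yong (2019), Equilibrium strategies for time-inconsistent stochastic switching systems, \emph{ESAIM: Control, Optimisation and Calculus of Variations} 25, article 64.

\bibitem{Mer69} R. C. Merton (1969), Lifetime portfolio selection under uncertainty: the continuous-time case, \emph{Review of Economics and Statistics} 51, 247--257.

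\bibitem{Mer71} R. C. Merton (1971), Optimum consumption and portfolio rules in a continuous-time model, \emph{Journal of Economic Theory} 3, 373--413.

\bibitem{PZ} T. A. Pirvu and H. Zhang (2013), Investment and consumption with regime-switching discount rates, arXiv:1303.1248. Journal version: \emph{Mathematical Social Sciences} 71 (2014), 142--150.

\end{thebibliography}

\end{document}
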